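\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Reg}{Reg}

\title{Equilibrium and Colorability in Labor Markets\\ over Sparse Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $k$ identical firms that compete for influential workers in a network. Meir and Tennenholtz proved that a pure subgame perfect (equivalently, Walrasian) equilibrium always exists when there are two firms and no consumer is reached by more than two workers. They gave small counterexamples with a third firm or a third worker. We determine what happens in a typical network.

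Suppose that each consumer is reached by exactly $t$ workers, and that the resulting hypergraph is binomial random with bounded average degree. For $t=2$ and any fixed $k\ge3$, and for $k=2$ and any fixed $t\ge3$, we prove that with high probability an equilibrium exists \emph{if and only if the hypergraph is $k$-colorable}. Moreover, the least total regret of the firms is within a constant factor of the least number of monochromatic edges in a $k$-coloring. When an equilibrium exists, one side of the market takes the whole surplus, except possibly for the workers on triangles when $k=3$. The proof also shows that, for every $k\ge3$, sparse random graphs remain fractionally $k$-colorable strictly beyond the $k$-colorability threshold.
\end{abstract}

\section{Introduction}

In the labor market of Kelso and Crawford~\cite{KC}, firms bid for indivisible workers, and each firm values the team that it hires as a whole. Salaries that clear the market are guaranteed to exist if workers are gross substitutes. Many natural value functions lack this property. An example is the audience reached by a team of influencers in a social network.

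Meir and Tennenholtz~\cite{MT} showed that having few firms can make up for the lack of gross substitutes. If two identical firms compete over a network in which every consumer is reached by at most two workers, then an equilibrium always exists. The firms split the workers along a maximum cut, and share the surplus with them. The theorem fails with three firms, and it fails when three workers may reach a consumer. However, the counterexamples are carefully built and have only five or six workers. For their other class of games, based on weights, Meir and Tennenholtz found experimentally that three firms almost always have an equilibrium. This raises a basic question about networks: is the two-firm theorem the provable part of a much wider phenomenon, or is it an exception?

We answer this question for sparse random networks. View each consumer as an edge of a hypergraph $G$, consisting of the $t$ workers who reach her. Call $(k,t)$ \emph{admissible} if
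\[
t=2\ \text{ and }\ k\ge3,\qquad\text{or}\qquad k=2\ \text{ and }\ t\ge3 .
\]
These are the two ways of relaxing one of the numerical hypotheses of~\cite{MT}. Let $\mu(G)$ be the least number of monochromatic edges in a $k$-coloring of the workers. If $\mu(G)=0$, there is a trivial equilibrium. For $t=2$, no firm has overlapping workers, and every worker is paid for her entire audience. For $k=2$, both firms reach everybody, and salaries are zero. We show that in a random network these are essentially the only equilibria.

Let $\Reg(G)$ be the minimum, over all allocations and salaries, of the sum of the amounts that the firms could gain by deviating. Let $G_{n,d}$ be the binomial random $t$-uniform hypergraph with $n$ vertices and average degree about $d$.

\begin{theorem}\label{th:main}
Fix an admissible pair $(k,t)$ and $D>0$. There is $c>0$ such that for every sequence $d_n\in[0,D]$, with high probability the game of $k$ identical firms over $G=G_{n,d_n}$ satisfies
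\[
c\,\mu(G)\ \le\ \Reg(G)\ \le\ \mu(G).
\]
In particular, with high probability the game has an equilibrium if and only if $G$ is $k$-colorable.
\end{theorem}

The theorem covers all bounded degrees, including the critical window of colorability. Existence of equilibrium is not a monotone property of the network, yet it inherits a sharp threshold: for $t=2$ this lies at $d=2k\ln k-\ln k+O(1)$. For larger constant degrees the regret is linear in $n$, so even approximate equilibria disappear. The pair $(2,2)$ is a true exception, as there $\Reg(G)=0$ however large $\mu(G)$ is.

Small counterexamples do not explain the theorem, since a sparse random graph typically contains no small subgraph with more than one cycle. The reason is different. In a random network, the best market-clearing salaries can be taken to depend essentially only on a worker's local neighborhood. Good allocations, in contrast, cannot be predicted from that neighborhood. Whatever a worker's neighborhood looks like, there is a definite chance that a rival firm can add her at no overlap (when $t=2$), or that her employer does not need her at all (when $k=2$). Salaries that deter such deviations must be close to the trivial ones.

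\subsection{Structure of the paper}
Section~\ref{sec:prelim} defines the game and the random network. Section~\ref{sec:properties} expresses regret through a linear program and selects a stable solution of its dual. Section~\ref{sec:local} states three lemmas on random networks, whose proofs are in Appendix~\ref{sec:proofs}. Section~\ref{sec:games} proves Theorem~\ref{th:main}, derives the thresholds, and determines equilibrium salaries. Section~\ref{sec:discussion} discusses related work and what remains open.

\section{Preliminaries}\label{sec:prelim}

For a vector $x$ and a set $S$ we write $x(S)=\sum_{j\in S}x_j$. All limits are as $n\to\infty$, and \emph{w.h.p.}\ means with probability tending to one.

\subsection{Value functions}
A network is a $t$-uniform hypergraph $G$ on a set $N$ of $n$ workers. Each of the $k$ firms values a team $S\subseteq N$ at
\[
v(S)=\text{the number of edges that meet }S .
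\]
This is the influence of $S$ in a deterministic $t$-sparse network in the sense of~\cite{MT}, not counting the workers themselves. For $t=2$ it is their synergy graph game with unit weights.

Let $|G|$ be the number of edges, and let $e(S)$ be the number of edges contained in $S$. The set $S$ is \emph{independent} if $e(S)=0$. A \emph{coloring} is any map $\sigma:N\to[k]$. We write $e(\sigma)=\sum_i e(\sigma^{-1}(i))$ and $\mu(G)=\min_\sigma e(\sigma)$. Thus $G$ is $k$-colorable exactly when $\mu(G)=0$.

\subsection{Equilibrium concepts}
An \emph{outcome} consists of disjoint teams $S_1,\dots,S_k$ and salaries $x\in\mathbb R^N$, where idle workers have salary zero. Its \emph{regret} is
\[
\sum_{i=1}^k\Big(\max_{S\subseteq N}\big[v(S)-x(S)\big]-\big[v(S_i)-x(S_i)\big]\Big),
\]
and $\Reg(G)$ is the least regret of an outcome. Outcomes with zero regret are the Walrasian equilibria. As explained in~\cite{MT}, they are also the pure subgame perfect equilibria (PSPE) of the game in which firms post offers and workers then choose. Assigning the idle workers to firm~1 cannot increase regret, so we assume that the teams partition $N$.

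\subsection{Random networks}
In $G_{n,d}$, each $t$-subset of $N$ is an edge independently with probability $p_n=d\,(t-1)!/n^{t-1}$. For $t=2$ this is the random graph $G(n,d/n)$.

Fix $R\ge1$. The \emph{ball} of radius $R$ around $j$ consists of $j$ and all edges that contain a vertex at distance less than $R$ from $j$. Those vertices form its \emph{interior}, and the vertices at distance $R$ form its \emph{boundary}. The \emph{outer layer} $\partial_R(j)$ is the set of edges whose nearest vertex is at distance exactly $R-1$ from $j$. The \emph{type} of $j$ is the rooted isomorphism class of its ball, and $N_\tau$ is the set of vertices of type $\tau$. A \emph{tree type} is one whose vertex--edge incidence graph is a tree. We use three standard facts.

\begin{description}
\item[(F1)] For fixed $d>0$ and each tree type $\tau$ of radius $R$, $|N_\tau|/n\to\pi_\tau>0$ in probability, and $\sum_\tau\pi_\tau=1$. The balls around any fixed number of random vertices are w.h.p.\ disjoint trees.
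\item[(F2)] For $d\le D$, we have $\sum_j\deg(j)^2\le C_Dn$ both in expectation and w.h.p. For $t=2$, the expected number of triangles is bounded.
\item[(F3)] In any hypergraph, adding or deleting an edge changes $N_\tau$ by at most $C_\tau$ vertices.
\end{description}
For (F3), note that an affected vertex is joined to the edge by a path of length less than $R$, all of whose vertices have degree at most the maximum degree of $\tau$.

For $\beta>0$, the \emph{Gibbs measure} of $G$ gives a coloring $\sigma$ probability $e^{-\beta e(\sigma)}/Z_G$. We denote its expectation by $\av{\cdot}$ or $\av{\cdot}_G$. Since $\ln Z_G\ge-\beta\mu(G)$ and the entropy is at most $n\ln k$,
\begin{equation}\label{eq:energy}
\av{e(\sigma)}\le\mu(G)+\frac{n\ln k}{\beta}.
\end{equation}

\section{Properties of equilibrium outcomes}\label{sec:properties}

\subsection{LP formulation}
For $a\in(0,1)$, let
\[
\Lambda_a(G)=\min\big\{\E\,e(S):\ S\text{ is a random subset of $N$ with }\P(j\in S)\ge a\text{ for all }j\big\}.
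\]
By discarding vertices at random, we may require the probabilities to equal $a$. Both $\Lambda_a$ and $\mu$ change by at most one when an edge is added. The following is our version of the linear programming criterion of Bikhchandani and Mamer~\cite{BM}.

\begin{lemma}\label{lem:LP}
Let $(k,t)$ be admissible. Given an outcome with coloring $\sigma$ and salaries $x$, put $y_j=\deg(j)-x_j$ if $t=2$, and $y_j=x_j$ if $k=2$. The regret of the outcome is
\begin{equation}\label{eq:regret}
e(\sigma)-y(N)+k\max_{T\subseteq N}\big[y(T)-e(T)\big].
\end{equation}
In a PSPE, $y\ge0$. For every $G$,
\[
\mu(G)-k\Lambda_{1/k}(G)\le\Reg(G)\le\mu(G).
\]
\end{lemma}
\begin{proof}
If $t=2$, hiring $S$ yields the profit $y(T)-e(T)$ with $T=S$. If $k=2$, it yields $|G|-x(N)+y(T)-e(T)$ with $T=N\setminus S$. In both cases the sets $T_1,\dots,T_k$ of the firms are the color classes of $\sigma$, which gives~\eqref{eq:regret}. If $y_j<0$, the firm with $j\in T_i$ gains by removing $j$ from $T_i$.

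An optimal random set for $\Lambda_{1/k}$ shows that the maximum in~\eqref{eq:regret} is at least $y(N)/k-\Lambda_{1/k}$. This gives the lower bound. For the upper bound, take $y=0$ and an optimal coloring.
\end{proof}

\subsection{Stable dual solutions}
By linear programming duality,
\[
\Lambda_a(G)=\max_{q\ge0}\Psi_G(q),\qquad\text{where}\quad\Psi_G(q)=a\,q(N)+\min_{S\subseteq N}\big[e(S)-q(S)\big].
\]
The vector $q$ plays the role of $y$, so it is a salary scheme. An exact maximizer might react strongly to a single edge. We therefore fix $\eta>0$, and let $q(G)$ be the unique maximizer of
\[
\Psi_G(q)-\tfrac\eta2\|q\|_2^2\qquad\text{over }q\ge0 .
\]
By uniqueness, $q(G)$ commutes with relabeling the workers. For an edge $f$ of $G$, write $\nabla_fq=q(G)-q(G-f)$.

\begin{lemma}\label{lem:stable}
The vector $q=q(G)$ satisfies $0\le q_j\le1/\eta$ for all $j$, and
\[
\Psi_G(q)\ge\Lambda_a(G)-\frac\eta2\sum_j\deg(j)^2,\qquad\|\nabla_fq\|_2^2\le\frac1\eta\quad\text{for every edge }f .
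\]
\end{lemma}
\begin{proof}
The slope of $\Psi_G$ in each coordinate is at most $a<1$, which gives $q_j\le1/\eta$. When the $j$th coordinate is at least $\deg(j)$, some minimizing set contains $j$, so the slope is $a-1<0$. Hence a maximizer of $\Psi_G$ has $j$th coordinate at most $\deg(j)$. Comparing $q$ with it gives the first displayed bound.

Let $q'=q(G-f)$. By strong concavity, $q$ is better than $q'$ by at least $\frac\eta2\|q-q'\|_2^2$ in the problem for $G$. The reverse holds in the problem for $G-f$. Adding the two inequalities gives
\[
\eta\|q-q'\|_2^2\le(\Psi_G-\Psi_{G-f})(q)-(\Psi_G-\Psi_{G-f})(q')\le1,
\]
because $0\le\Psi_G-\Psi_{G-f}\le1$.
\end{proof}

\section{Local structure of random networks}\label{sec:local}

The first lemma says that the stable salaries are almost determined by types. Let $\bar q_\tau$ be the average of $q(G)$ over $N_\tau$, or zero if $N_\tau$ is empty.

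\begin{lemma}[Salaries are local]\label{lem:local}
Fix $t\ge2$, $d>0$, $a\in(0,1)$, $\eta>0$ and an integer $R_0\ge1$, and let $G=G_{n,d}$. For each $n$ there is a radius $R\in\{2,\dots,R_0+1\}$ for which
\[
\frac1n\,\E\sum_\tau\sum_{j\in N_\tau}(q_j-\bar q_\tau)^2\le\frac{4d}{t\eta R_0}+o(1).
\]
\end{lemma}

The idea is that the total sensitivity of $q_j$ to the edges is bounded, so some layer around $j$ has little effect on it. That layer can be reattached to the rest of the network at random.

The second lemma says that good allocations are not determined by types at all.

\begin{lemma}[Allocations are locally balanced]\label{lem:balance}
Fix $k,t\ge2$, $d,\beta>0$, a tree type $\tau$ of any radius, and a color $i$. Let $G=G_{n,d}$ and draw $\sigma$ from its Gibbs measure. Then
\[
\frac1n\,|N_\tau\cap\sigma^{-1}(i)|\longrightarrow\frac{\pi_\tau}k\qquad\text{in probability.}
\]
\end{lemma}

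This does not follow from the symmetry among colors, which would allow each sample to favor some color on $N_\tau$. To exclude that, we take two networks, push them toward opposite colors on $N_\tau$, and join them by a few random edges. A convexity argument forces the two halves to have the same statistics, so the push has no effect.

The third lemma handles small exceptional sets. Put $b=2/5$ if $t=2$, and $b=3/5$ if $t\ge3$. Note that $b>1/k$ for admissible pairs. Throughout, triangles are relevant only when $t=2$.

\begin{lemma}[Small sets]\label{lem:small}
For every $t\ge2$ and $D>0$ there is $\delta_0>0$ such that, for $d_n\le D$, w.h.p.\ $G_{n,d_n}$ has the following property. Every set $W$ with $|W|\le\delta_0n$ has a random independent subset that contains each $j\in W$ with probability $b$, except that a vertex on a triangle may have probability $1/3$ instead.
\end{lemma}

\section{Games over a random network}\label{sec:games}

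In this section $(k,t)$ is admissible and $D$ is fixed.

\subsection{Free workers}
Call $j$ \emph{free} in a coloring $\sigma$ if $\sigma_j=2$ and no edge at $j$ has all its other members colored~$1$. A free worker can join color class~$1$ without creating an edge inside it. The next lemma is the step that fails for $k=t=2$.

\begin{lemma}\label{lem:free}
Fix $d,\beta,\eta>0$, $a\in(0,1)$, and a tree type $\tau$ of radius $R\ge2$ whose root has degree $\ell$. In $G=G_{n,d}$, every worker $j$ satisfies
\[
\E\big[\bar q_\tau\one_{j\in N_\tau}\av{\one_{j\text{ is free}}}\big]\ge k^{-1-(t-1)\ell}\;\E\big[\bar q_\tau\one_{j\in N_\tau}\big]-o(1).
\]
\end{lemma}
\begin{proof}
Choose a pattern $z\in[k]^{t-1}$ that is neither all $1$ nor all $2$. We can take $z=(3)$ if $t=2$, and $z=(1,2,\dots,2)$ if $t\ge3$. Let $G^\circ$ be $G$ with the edges at $j$ deleted. Given $\deg(j)=\ell$, list these edges in random order, and list the $t-1$ other members of each edge in random order.

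Let $\mathcal A$ be the set of colorings in which $\sigma_j=2$ and the other members of each edge at $j$ are colored by $z$. In such a coloring $j$ is free and no edge at $j$ is monochromatic. Since $Z_G\le Z_{G^\circ}$,
\[
\av{\one_{j\text{ is free}}}_G\ge\av{\one_{\mathcal A}}_{G^\circ}.
\]
On the event $j\in N_\tau$ we may also replace $\bar q_\tau(G)$ by $\bar q_\tau(G^\circ)$, at a cost of $o(1)$. Indeed, $\|q(G)-q(G^\circ)\|_1\le\ell\sqrt{n/\eta}$ by Lemma~\ref{lem:stable}, while $N_\tau$ changes by $O(1)$ vertices and w.h.p.\ has linear size.

Up to total variation $o(1)$, the $(t-1)\ell$ listed vertices are uniform, independent, and independent of $G^\circ$. W.h.p.\ their balls of radius $R-1$ in $G^\circ$ are disjoint trees. The event $j\in N_\tau$ then says that their tuple of types lies in a certain finite set.

The hypergraph $G^\circ$ is distributed as $G$ conditioned on $j$ being isolated, an event whose probability tends to $e^{-d}>0$. So Lemma~\ref{lem:balance} applies to $G^\circ$. It shows that, given $G^\circ$ and their types, the listed vertices have asymptotically independent and uniform colors. The color of the isolated vertex $j$ is uniform and independent of the rest. Hence
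\[
\E\big[\bar q_\tau(G^\circ)\one_{j\in N_\tau}\av{\one_{\mathcal A}}_{G^\circ}\big]=k^{-1-(t-1)\ell}\;\E\big[\bar q_\tau(G^\circ)\one_{j\in N_\tau}\big]+o(1).\qedhere
\]
\end{proof}

A uniformly chosen class of an optimal coloring shows that $\Lambda_{1/k}\le\mu/k$. We now show that strictly larger marginals are available at essentially the same cost.

\begin{proposition}\label{prop:slack}
There is $a\in(1/k,b)$, depending only on $k,t,D$, such that for every $\varepsilon>0$ and every sequence $d_n\le D$, w.h.p.
\[
\Lambda_a(G_{n,d_n})\le\frac{\mu(G_{n,d_n})}k+\varepsilon n .
\]
\end{proposition}
\begin{proof}
By (F2), there is an integer $\Delta\ge1$ such that w.h.p.\ at most $\delta_0n$ vertices have degree above $\Delta$. Let $L$ be the set of vertices of degree at most $\Delta$, and put
\[
\gamma=\frac{k^{-1-(t-1)\Delta}}{t\Delta}\le\frac18,\qquad a=\frac{1-\gamma}k+\gamma b .
\]
Passing to a subsequence, assume $d_n\to d$. We can couple $G_{n,d_n}$ with $G_{n,d}$ so that they w.h.p.\ differ in $o(n)$ edges. Thus we may take $d_n=d$, and the case $d=0$ is trivial. By the Efron--Stein inequality, $\Lambda_a$ and $\mu$ have variance $O(n)$. It therefore suffices to prove $\E\Lambda_a\le\E\mu/k+o(n)$.

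Fix $\eta,\beta,R_0$. Let $q=q(G)$, take $R$ from Lemma~\ref{lem:local}, and put $\zeta=\sqrt{4d/(t\eta R_0)}$. We bound $\Psi_G(q)$ by testing two sets.

\emph{The first set.} Draw $\sigma$ from the Gibbs measure. Independently, order the workers at random, and let $Y$ consist of those who precede all their neighbors. No edge contains two members of $Y$, and each $j\in L$ belongs to $Y$ with probability at least $1/(t\Delta)$. Set
\[
S=\sigma^{-1}(1)\cup\{j\in Y\cap L:\ j\text{ is free}\}.
\]
Then $e(S)=e(\sigma^{-1}(1))$. Symmetry among the colors and~\eqref{eq:energy} give
\[
\E\,e(S)\le\frac{\E\mu}k+\frac{n\ln k}{\beta},\qquad
\E\,q(S)\ge\frac{\E\,q(N)}k+\frac1{t\Delta}\,\E\sum_{j\in L}q_j\av{\one_{j\text{ is free}}}.
\]
In the last sum, replace each $q_j$ by the average over its type. By Lemma~\ref{lem:local} and Cauchy--Schwarz, this costs at most $\zeta n+o(n)$. Now apply Lemma~\ref{lem:free} to the tree types with root degree at most $\Delta$. We may sum over these types by (F1), since $0\le q_j\le1/\eta$. As $L$ is a union of type classes, the averages add up to $q(L)$. Therefore
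\[
\E\,q(S)\ge\frac{\E\,q(N)}k+\gamma\,\E\,q(L)-\zeta n-o(n).
\]

\emph{The second set.} Let $J$ be the random independent subset of $N\setminus L$ given by Lemma~\ref{lem:small}, or the empty set if the lemma does not apply. Since $q$ is bounded and triangles are few,
\[
\E\,q(J)\ge b\,\E\,q(N\setminus L)-o(n).
\]

Use $S$ with weight $1-\gamma$ and $J$ with weight $\gamma$ in the minimum that defines $\Psi_G$. The resulting coefficient of $\E\,q(N\setminus L)$ is $a-(1-\gamma)/k-\gamma b=0$. The coefficient of $\E\,q(L)$ is $\gamma b-\gamma(1-\gamma)\le0$. Hence $\E\Psi_G(q)\le\E\,e(S)+\zeta n+o(n)$. By Lemma~\ref{lem:stable} and (F2),
\[
\E\Lambda_a\le\frac{\E\mu}k+\Big(\frac{\ln k}\beta+\zeta+\frac{\eta C_D}2+o(1)\Big)n .
\]
Choose $\eta$ small, and then $R_0$ and $\beta$ large. The constant $a$ does not depend on these choices.
\end{proof}

\subsection{Nearly colorable networks}
The error $\varepsilon n$ matters when $\mu(G)$ is small. In that case we use the slack $a-1/k$ to remove it entirely.

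\begin{proposition}\label{prop:frac}
There is $\delta>0$, depending only on $k,t,D$, such that for $d_n\le D$, w.h.p.\ $G=G_{n,d_n}$ has the following property. If $\mu(G)\le\delta n$, then there is a random independent set that contains every vertex with probability at least $1/k$. The inequality is strict, except possibly for vertices on triangles when $k=3$.
\end{proposition}
\begin{proof}
Take $a$ from Proposition~\ref{prop:slack}. Put $a'=(a+1/k)/2$, and fix an integer $h$ with $(1-1/h)a'>1/k$. The constant $\delta$ is chosen below. W.h.p., $\mu(G)\le\delta n$ implies $\Lambda_a(G)\le\delta n$.

Take an optimal random set for $\Lambda_a$, and remove all vertices of the edges that it contains. The result is a random independent set $I$, and the expected number of removed vertices is at most $t\delta n$. Let $U$ consist of the vertices with $\P(j\in I)<a'$ and the vertices on triangles. Then
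\[
|U|\le\frac{t\delta n}{a-a'}+o(n).
\]
Let $W$ be the set of vertices within distance $h$ of $U$. By (F2) and Cauchy--Schwarz, any set of at most $\xi n$ vertices has at most $(\xi+t\sqrt{C_D\xi})\,n$ vertices within distance one. Applying this $h$ times gives $|W|\le\delta_0n$ if $\delta$ is small enough. Let $J\subseteq W$ be the random independent set of Lemma~\ref{lem:small}.

Choose $\ell\in\{1,\dots,h\}$ uniformly and independently, and form
\[
I^*=\{j\in J:\operatorname{dist}(j,U)<\ell\}\ \cup\ \{j\in I:\operatorname{dist}(j,U)>\ell\}.
\]
The distances of two members of an edge differ by at most one. An edge inside $I^*$ would thus lie inside $J$ or inside $I$, so $I^*$ is independent. A vertex outside $U$ belongs to $I^*$ with probability at least $(1-1/h)\min\{a',b\}>1/k$. A vertex of $U$ belongs to it with probability $b$, or possibly $1/3$ if it is on a triangle.
\end{proof}

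\subsection{Existence of equilibrium}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:LP}, it suffices to show that w.h.p.\ $k\Lambda_{1/k}\le(1-c)\mu$. Take $a$ and $\delta$ from the two propositions. If $\mu\le\delta n$, then $\Lambda_{1/k}=0$ by Proposition~\ref{prop:frac}.

Suppose that $\mu>\delta n$. Keep each vertex of an optimal set for $\Lambda_a$ independently with probability $1/(ka)<1$. This shows that $\Lambda_{1/k}\le\Lambda_a/(ka)$. By Proposition~\ref{prop:slack},
\[
k\Lambda_{1/k}\le\frac{\mu+k\varepsilon n}{ka}\le\frac{1+k\varepsilon/\delta}{ka}\,\mu .
\]
For small $\varepsilon$, the last factor is a constant below one.
\end{proof}

Achlioptas and Friedgut~\cite{AF} proved that for each $k\ge3$ there is a bounded sequence $d_k(n)$ with the following property. For every $\varepsilon>0$, the random graph is w.h.p.\ $k$-colorable at average degree $d_k(n)-\varepsilon$, and w.h.p.\ not $k$-colorable at $d_k(n)+\varepsilon$. It is known that $d_k(n)=2k\ln k-\ln k+O(1)$ for large $k$~\cite{CV}.

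\begin{corollary}\label{cor:threshold}
\leavevmode
\begin{enumerate}
\item[(a)] Let $t=2$, $k\ge3$ and $\varepsilon>0$. A PSPE exists w.h.p.\ if $d_n\le d_k(n)-\varepsilon$. W.h.p.\ none exists if $d_n$ is bounded and $d_n\ge d_k(n)+\varepsilon$.
\item[(b)] For admissible $(k,t)$ and fixed $d>tk^{t-1}\ln k$, w.h.p.\ every outcome has regret $\Omega(n)$.
\item[(c)] For each $k\ge3$ and every sufficiently small $\varepsilon>0$, the random graph with average degree $d_k(n)+\varepsilon$ w.h.p.\ has chromatic number greater than $k$ and fractional chromatic number at most $k$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) is immediate. For (b), in any fixed coloring the number of monochromatic edges is binomial with mean at least $(dk^{1-t}/t-o(1))\,n$. A Chernoff bound and a union bound over the $k^n$ colorings give $\mu=\Omega(n)$.

For (c), couple the graph with a subgraph of average degree $d_k(n)-\varepsilon$. W.h.p.\ the subgraph is $k$-colorable and misses at most $2\varepsilon n$ edges. So $\mu\le2\varepsilon n$, and Proposition~\ref{prop:frac} applies. The random independent set that it provides is a fractional $k$-coloring.
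\end{proof}

\subsection{Revenue distribution}
In the equilibrium that~\cite{MT} constructs for $k=t=2$, both the firms and the workers receive a share of the surplus. For admissible pairs this essentially never happens.

\begin{theorem}\label{th:salaries}
Let $(k,t)$ be admissible and $d_n$ bounded. W.h.p., every PSPE of the game over $G_{n,d_n}$ satisfies the following.
\begin{enumerate}
\item[(a)] If $t=2$ and $k\ge4$, then $x_j=\deg(j)$ for all $j$, and the firms make no profit.
\item[(b)] If $t=2$ and $k=3$, then $x_j=\deg(j)$ for every $j$ that is not on a triangle.
\item[(c)] If $k=2$ and $t\ge3$, then all salaries are zero.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{th:main} we may assume $\mu=0$. Let $I^*$ be the random independent set of Proposition~\ref{prop:frac}. In a PSPE, expression~\eqref{eq:regret} vanishes. Testing $T=I^*$ gives
\[
\sum_jy_j\big(k\,\P(j\in I^*)-1\big)\le0 .
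\]
Every term is nonnegative, so $y_j=0$ whenever $\P(j\in I^*)>1/k$.
\end{proof}

\section{Discussion}\label{sec:discussion}

In a sparse random network, adding a third firm, or a third worker per consumer, leaves only the equilibria that come from a proper coloring. Table~\ref{tab:summary} summarizes the picture.

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|}
\hline
 & $k=2$ & $k\ge3$\\
\hline\hline
$t=2$ & always \cite{MT} & w.h.p.\ iff $k$-colorable (T.~\ref{th:main})\\
\hline
$t\ge3$ & w.h.p.\ iff $2$-colorable (T.~\ref{th:main}) & open\\
\hline
\end{tabular}
\caption{\label{tab:summary}Existence of a PSPE for $k$ identical firms over $G_{n,d}$, with $k,t$ fixed and $d$ bounded.}
\end{table}

\paragraph{Related work and implications}
The closest work is that of Meir and Tennenholtz~\cite{MT}, from which we take the game, the two-firm theorem, and the question of typical existence. Most other results on existence concern entire classes of valuations. These include the maximality of gross substitutes~\cite{GS}, the unimodularity theorem of Baldwin and Klemperer~\cite{BK}, and particular classes beyond gross substitutes~\cite{BLN,COP}. For graphical valuations, equilibrium can be restored by allowing prices on pairs of items~\cite{BHT}. It can also be restored by a continuum of buyers with finitely many goods~\cite{AWW}. Corollary~\ref{cor:threshold}(b) shows that many small workers do not have this effect when the number of firms is fixed. To our knowledge, typical existence in network games had not been determined before.

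We do not locate colorability thresholds; we reduce the economic question to them. For hypergraph $2$-coloring, the existence of a limiting threshold was recently proved by Zakharov~\cite{Z}. Theorem~\ref{th:main} does not require knowing whether $\mu$ becomes linear immediately above the threshold, a question discussed by Kang and McDiarmid~\cite{KM}. Frieze and Pegden~\cite{FP} studied another refinement of colorability in sparse random graphs, the circular chromatic number. We are not aware of an earlier proof of Corollary~\ref{cor:threshold}(c) for all $k\ge3$.

Several of our tools are borrowed. The convexity in the proof of Lemma~\ref{lem:balance} is that of the interpolation method~\cite{GT,FL}, applied to colorings in~\cite{BGT,CDGS}. Reattaching a tree to a smaller system is the cavity method, as in~\cite{ASS}. Panchenko~\cite{P} has recently obtained the M\'ezard--Parisi formula for the underlying Potts model, which we do not need. Lemma~\ref{lem:stable} is the stability of quadratic regularization known from learning theory~\cite{BE}. Lemma~\ref{lem:local} is in the spirit of Chatterjee's work on disorder chaos~\cite{C}. Proposition~\ref{prop:frac} combines the recoloring of small sets~\cite{L} with Baker's deletion of a layer~\cite{B}.

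\paragraph{Possible extensions}
Three restrictions of Theorem~\ref{th:main} remain. First, we do not treat $k\ge3$ together with $t\ge3$. Welfare then counts the distinct colors on each edge, and the convexity that we use is unavailable. Second, our constant $c$ deteriorates with $D$, so the proof does not cover growing degrees. Third, the firms are identical and the consumers have equal weights. It would be interesting to know whether two firms with independent random networks also have only trivial equilibria.

\appendix
\section{Proofs}\label{sec:proofs}

The first two proofs use the following observation. A vertex has a given labeled tree as its ball exactly when the edges of that tree are present and all other $t$-sets that meet its interior are absent. This event is independent of the edges that avoid the interior. In $G_{n,d}$, its probability is the same for all labelings.

\subsection{Salaries are local}

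\begin{proof}[Proof of Lemma~\ref{lem:local}]
Define
\[
X_R=\sum_{f\in\partial_R(1)}(\nabla_fq_1)^2 .
\]
The layers $\partial_R(1)$ are disjoint. By symmetry among the workers and Lemma~\ref{lem:stable},
\[
\sum_{R\ge1}\E X_R\le\frac1n\,\E\sum_{f\in G}\|\nabla_fq\|_2^2\le\frac{\E|G|}{n\eta}\le\frac d{t\eta}.
\]
Choose $R\in\{2,\dots,R_0+1\}$ with $\E X_R\le d/(t\eta R_0)$. We prove that for each fixed tree type $\tau$ of radius $R$,
\begin{equation}\label{eq:onetype}
\frac1n\,\E\sum_{j\in N_\tau}(q_j-\bar q_\tau)^2\le4\,\E\big[X_R\one_{1\in N_\tau}\big]+o(1).
\end{equation}
The lemma follows by summing over $\tau$, using (F1) and $q_j\le1/\eta$.

Let $\mathcal E$ be the event that workers $1$ and $2$ both have type $\tau$. Up to an event of probability $o(1)$, their balls are then disjoint. Condition on this, and relabel so that the two interiors are fixed sets. Now $G$ consists of a hypergraph $H$ on the other vertices, together with two copies of $\tau$. The boundary vertices of the copies form a uniformly random tuple of distinct vertices of $H$. Exchanging the two copies shows that $\Phi=q_1-q_2$ has mean zero given $H$.

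The tuple has bounded length and $\Phi$ is bounded. At a cost of $o(1)$ we may therefore treat its entries as independent. Group them by the outer edge that contains them. Resampling one group replaces an edge $f$ of $G$ by an edge $f'$ of a new hypergraph $G'$, and $G-f=G'-f'$. Hence
\[
(\Phi(G)-\Phi(G'))^2\le2(\nabla_f\Phi(G))^2+2(\nabla_{f'}\Phi(G'))^2 .
\]
The Efron--Stein inequality, applied given $H$, yields
\begin{align*}
\E[\Phi^2\one_{\mathcal E}]&\le2\,\E\Big[\one_{\mathcal E}\sum_{f\in\partial_R(1)\cup\partial_R(2)}(\nabla_f\Phi)^2\Big]+o(1)\\
&\le8\,\E\Big[\one_{\mathcal E}\sum_{f\in\partial_R(1)}\big((\nabla_fq_1)^2+(\nabla_fq_2)^2\big)\Big]+o(1).
\end{align*}
Average over the identity of worker $2$. On $\mathcal E$ the sum has boundedly many terms. Those with $\nabla_fq_2$ contribute $O(1/n)$, since $\|\nabla_fq\|_2^2\le1/\eta$. By (F1), the others contribute $8\pi_\tau\E[X_R\one_{1\in N_\tau}]+o(1)$.

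Finally,
\[
\sum_{j\in N_\tau}(q_j-\bar q_\tau)^2=\frac1{2|N_\tau|}\sum_{j,j'\in N_\tau}(q_j-q_{j'})^2 .
\]
So the left side of~\eqref{eq:onetype} equals $\E[\Phi^2\one_{\mathcal E}]/(2\pi_\tau)+o(1)$, which proves it.
\end{proof}

\subsection{Allocations are locally balanced}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Put $\chi(i)=\one_{i=1}-\one_{i=2}$ and $M=\sum_{j\in N_\tau}\chi(\sigma_j)$. By (F1) and symmetry among the colors, it suffices to prove that $m_n=\E\av{|M|}$ is $o(n)$. Implied constants depend only on $k,t,d,\beta,\tau$.

\paragraph{Step 1: two blocks.}
Take disjoint sets $N^+$ and $N^-$ of sizes $n_+$ and $n_-$, both larger than a suitable constant. For $s\in[0,1]$, let $G_s$ contain each $t$-subset $f$ of their union independently, with probability
\[
p_f(s)=s\,p_{n_++n_-}+(1-s)\big(p_{n_+}\one_{f\subseteq N^+}+p_{n_-}\one_{f\subseteq N^-}\big).
\]
Thus $G_0$ is a disjoint union of $G_{n_+,d}$ and $G_{n_-,d}$, while $G_1=G_{n_++n_-,d}$. Let $M^\pm$ be the part of the sum $M$ over $N^\pm$, with types computed in $G_s$. For $\lambda\in[0,1]$, define
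\[
F(s,\lambda)=\E\ln\sum_\sigma\exp\big(-\beta e(\sigma)+\lambda(M^+-M^-)\big).
\]
For the two-block model, $\av{\cdot}$ refers to the measure with these weights.

Put $\theta=1-e^{-\beta}$. By (F3), adding a new edge $f$ changes the logarithm by
\begin{equation}\label{eq:increment}
\ln\big(1-\theta\av{\one_{f\text{ mono}}}\big)+O(\lambda)
=-\sum_{r\ge1}\frac{\theta^r}r\av{\one_{f\text{ is monochromatic in each of }\sigma^1,\dots,\sigma^r}}+O(\lambda),
\end{equation}
where $\sigma^1,\dots,\sigma^r$ are independent samples. Let $\rho_r^+$, $\rho_r^-$ and $\rho_r$ be the empirical distributions of $(\sigma^1_j,\dots,\sigma^r_j)\in[k]^r$ over $N^+$, over $N^-$, and over their union. The average of the last indicator over ordered $t$-tuples from $N^+$ is $\|\rho_r^+\|_t^t$, and likewise for the other two sets.

The derivative $\partial_sF$ is the sum over $f$ of $p_f'(s)$ times the expected effect of the presence of $f$. That effect is bounded. So we make a total error of $O(1)$ if we use~\eqref{eq:increment} also when $f$ is already present, and if we include tuples with repeated entries. We obtain
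\begin{equation}\label{eq:derivative}
\partial_sF(s,\lambda)=Q(s,\lambda)+O\big(\lambda(n_++n_-)+1\big),
\end{equation}
where
\[
Q(s,\lambda)=\frac dt\sum_{r\ge1}\frac{\theta^r}r\,\E\av{n_+\|\rho_r^+\|_t^t+n_-\|\rho_r^-\|_t^t-(n_++n_-)\|\rho_r\|_t^t}.
\]
Every term of $Q$ is nonnegative by convexity.

For $\lambda=0$, equation~\eqref{eq:derivative} shows that $\E\ln Z_{G_{n,d}}$ is superadditive in $n$ up to a constant. It is also $O(n)$. By Fekete's lemma, $n^{-1}\E\ln Z_{G_{n,d}}$ converges.

\paragraph{Step 2: choosing $s$ and $\lambda$.}
From now on $n_+=n_-=n$. By Step~1, there is a sequence $\varepsilon_n\to0$ with $\varepsilon_n\ge1/n$ such that
\begin{equation}\label{eq:flat}
|F(s,0)-F(0,0)|\le\varepsilon_nn\qquad\text{for all }s\in[0,1].
\end{equation}
Put $\lambda=\sqrt{\varepsilon_n}$. Since $|F(s,\lambda)-F(s,0)|\le2\lambda n$, integrating~\eqref{eq:derivative} gives $\int_0^1Q(s,\lambda)\,ds=O(\lambda n)$. Hence there is $s\le\sqrt\lambda$ with $Q(s,\lambda)=O(\sqrt\lambda\,n)=o(n)$. Fix this $s$. Strict convexity of $\|\cdot\|_t^t$ gives, for each fixed $r$,
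\begin{equation}\label{eq:sync}
\E\av{\|\rho_r^+-\rho_r^-\|_1}\to0 .
\end{equation}

In the original one-block Gibbs measure, $M$ is symmetrically distributed. Therefore
\[
\av{e^{\pm\lambda M}}=\av{\cosh\lambda M}\ge\tfrac12e^{\lambda\av{|M|}},
\]
and so $F(0,\lambda)\ge F(0,0)+2\lambda m_n-2\ln2$. Together with~\eqref{eq:derivative} and~\eqref{eq:flat}, this gives
\[
F(s,\lambda)-F(s,0)\ge2\lambda m_n-O(\lambda sn+\varepsilon_nn).
\]
As $F$ is convex in $\lambda$, the left side is at most $\lambda\,\partial_\lambda F(s,\lambda)=\lambda\,\E\av{M^+-M^-}$. Dividing by $\lambda$,
\begin{equation}\label{eq:response}
2m_n\le\E\av{M^+}-\E\av{M^-}+o(n).
\end{equation}

\paragraph{Step 3: the blocks agree.}
Suppose that $\tau$ has $w$ interior vertices and $m$ boundary vertices. Fix sets $W^\pm\subseteq N^\pm$ of size $w$. Let $H$ be $G_s$ conditioned on all vertices of $W^+\cup W^-$ being isolated. This event has probability bounded away from zero, so~\eqref{eq:sync} also holds for $H$. Let $H^\pm$ be obtained by adding to $H$ a copy of $\tau$, with interior $W^\pm$ and with a uniformly random tuple $u=(u_1,\dots,u_m)$ of distinct vertices of $N^\pm\setminus W^\pm$ as its boundary. We claim that
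\begin{equation}\label{eq:plant}
\frac1n\,\E\av{M^\pm}=\pi_\tau\,\E\av{\chi(\sigma_{\rm root})}_{H^\pm}+o(1).
\end{equation}

Consider the sign $+$, and fix $j\in N^+$. Let $\mathcal B$ be the event that $j$ has type $\tau$ and its ball lies in $N^+$. Since $s\to0$, we have $\P(\mathcal B)\to\pi_\tau$, and the left side of~\eqref{eq:plant} is $\E[\one_{\mathcal B}\av{\chi(\sigma_j)}]+o(1)$.

Now let $X$ be any bounded function of $G_s$ that is invariant under permutations of $N^-$. Conditioning on $W^-$ being isolated changes $\E X$ by $o(1)$. Indeed, given $G_s$ up to such permutations, the probability of this event is, up to $o(1)$, the $w$th power of the fraction of isolated vertices in $N^-$. That fraction converges in probability to $e^{-d}$. Apply this to $X=\one_{\mathcal B}$ and to $X=\one_{\mathcal B}\av{\chi(\sigma_j)}$. Given $\mathcal B$ and the isolation of $W^-$, the hypergraph is distributed as $H^+$ up to relabeling $N^+$. This proves~\eqref{eq:plant} for the sign $+$, and the other sign is identical.

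For a boundary coloring $z\in[k]^m$, let $B(z)$ be the sum, over all colorings of the interior of $\tau$, of $\exp(-\beta\cdot\#\{\text{monochromatic edges of }\tau\})$. Let $A(z)$ be the same sum with the additional factor $\chi(\sigma_{\rm root})$. By (F3), adding the tree changes $\lambda(M^+-M^-)$ by $O(\lambda)$, uniformly in $\sigma$. The isolated vertices of $W^\pm$ also contribute only $O(\lambda)$ to it. Thus
\[
\av{\chi(\sigma_{\rm root})}_{H^\pm}=\frac{\av{A(\sigma_u)}_H}{\av{B(\sigma_u)}_H}+O(\lambda).
\]
The functions $A$ and $B$ are bounded, and $B$ is bounded away from zero. So the ratio can be uniformly approximated by a polynomial in its numerator and denominator.

Up to total variation $o(1)$, the $u_i$ are independent and uniform in $N^\pm$. Write a monomial of degree $r$ as an expectation over $r$ independent samples, and average over $u$. The result is $\av{P(\rho_r^\pm)}_H+o(1)$, where the polynomial $P$ is the same for both signs. By~\eqref{eq:sync}, the two expectations differ by $o(1)$. Hence~\eqref{eq:plant} gives $\E\av{M^+}-\E\av{M^-}=o(n)$, and~\eqref{eq:response} gives $m_n=o(n)$.
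\end{proof}

\subsection{Small sets}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
The probability that some set of $x$ vertices contains at least $10x/(9(t-1))$ edges is, for $x/n$ small, at most
\[
\Big(\frac{en}x\Big)^x\Big(C\Big(\frac xn\Big)^{t-1}\Big)^{10x/(9(t-1))}=\Big(C'\Big(\frac xn\Big)^{1/9}\Big)^x,
\]
where $C,C'$ depend on $t,D$. If $\delta_0$ is small, the sum over $1\le x\le\delta_0n$ is $o(1)$. So w.h.p.
\begin{equation}\label{eq:sparse}
(t-1)\,e(W)<\tfrac{10}9|W|\qquad\text{whenever }0<|W|\le\delta_0n .
\end{equation}
We construct the random set by induction on $|W|$. Degrees refer to the hypergraph induced on $W$. We identify a vertex with the event that it is selected, and we add independent randomness whenever needed.

\paragraph{The case $t=2$.}
A vertex of degree at most one can be removed and then restored. The complement of its neighbor's event has probability at least $3/5$, so there is room for an event of probability $2/5$.

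Next suppose that a vertex $y$ and its two neighbors $x,z$ all have degree two. If $x$ and $z$ are adjacent, the three form a component. We select one of them uniformly. Otherwise remove all three. Let $A$ and $B$ be the events of the other neighbors of $x$ and $z$. There is an event of probability $1/5$ outside $A\cup B$. Enlarge it to an event of probability $2/5$ outside $A$ for $x$, and to one outside $B$ for $z$. Their union has probability at most $3/5$, which leaves room for $y$.

If neither reduction applies, all degrees are at least two, and every vertex of degree two has a neighbor of degree at least three. Then
\[
|W|\le\sum_{j:\deg(j)\ge3}(1+\deg(j))\le4\sum_{j\in W}(\deg(j)-2)=8\big(e(W)-|W|\big).
\]
So $e(W)\ge\frac98|W|$, contrary to~\eqref{eq:sparse}.

\paragraph{The case $t\ge3$.}
Call a vertex of degree one a \emph{leaf}. Suppose there is a vertex $y$ such that every edge at $y$ contains a leaf other than $y$. This includes an isolated $y$. Remove $y$ and one such leaf from each of its edges, and apply induction. Select $y$ independently with probability $3/5$. Each edge at $y$ has a member that was not removed, since $t\ge3$. So the members other than the removed leaf are all selected with probability at most $9/25<2/5$. We can give that leaf a disjoint event of probability $3/5$.

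If there is no such $y$, then no vertex is isolated, every edge has at most one leaf, and every non-leaf lies in an edge without leaves. Let $E_0$ and $E_1$ count the edges with no leaf and with one leaf, and let $V$ count the non-leaves. Then
\[
V\le tE_0\qquad\text{and}\qquad V\le\tfrac12\big(tE_0+(t-1)E_1\big).
\]
Averaging these with weights $1/5$ and $4/5$ gives
\[
|W|=V+E_1\le\frac{3t}5E_0+\frac{2t+3}5E_1\le\frac{3t}5\,e(W)\le\frac9{10}(t-1)\,e(W),
\]
again contrary to~\eqref{eq:sparse}.
\end{proof}

\end{document}
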